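# Hybrid Kernel SVGD on Wide Neural Networks: Weak Repulsion Ignores the Data and Strong Repulsion Cancels the Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stein variational gradient descent (SVGD) underestimates posterior variance in high dimensions. Its hybrid kernel variant (h-SVGD) counters this by multiplying the repulsive force by a factor $c$ that grows with the dimension $d$. We study what this method computes on Bayesian ReLU regression networks with $L$ weight layers as the width $m$ tends to infinity. We assume a standard Gaussian prior, fixed data with non-parallel inputs, a fixed number $N\ge3$ of Gaussian initial particles, a small constant step size, and $1\le c=O(d)$. The two kernels may be any non-constant radial kernels that are positive definite in all dimensions, with the median bandwidth.

If $c\ll m^{1-1/L}$, which includes vanilla SVGD, all predictions tend to zero. If $c\gg dm^{-1/L}$, the particles converge with high probability to a regular simplex on which repulsion cancels the prior, and every particle interpolates the noisy labels exactly. For one hidden layer the two thresholds coincide at $c\asymp\sqrt d$. An explicit factor, equal to $d/\log N$ for the usual RBF kernel, recovers the dimension averaged variance of the posterior weights but leaves zero predictive variance at the training inputs.

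## 1 INTRODUCTION

Stein variational gradient descent (SVGD) approximates a distribution by $N$ interacting particles (Liu & Wang, 2016). A kernel average of the scores pulls each particle towards high density, and the gradient of the kernel pushes the particles apart. Regression with Bayesian neural networks has been a standard benchmark for the method since its introduction.

When the dimension $d$ is large, the particles spread too little. Zhuo et al. (2018) traced this variance collapse to a weak repulsive force. Ba et al. (2022) computed the equilibrium variance for isotropic Gaussian targets, assuming that the converged particles are nearly orthogonal.

Hybrid kernel SVGD (h-SVGD), due to D'Angelo et al. (2021), uses separate kernels for the two forces. MacDonald et al. (2025) proposed it as a remedy for collapse, with the repulsive kernel multiplied by a factor such as $c=d^\alpha$. They showed that the mean field fixed point becomes the tempered target $\pi^{1/c}$, and argued that this bias offsets the finite particle bias. Their evidence includes the dimension averaged marginal variance (DAMV) of network weights. They asked for a principled choice of $c$ and for a theory of general kernel pairs.

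Existing convergence theory does not decide whether the remedy works. The finite particle bounds of Shi & Mackey (2023), Banerjee et al. (2025) and Liu et al. (2026) concern smooth potentials and fixed kernels, and they become informative as $N$ grows. Network ensembles have $N\ll d$, a non-smooth and non-convex potential, and a bandwidth that changes at every step.

Wang et al. (2019) and D'Angelo et al. (2021) observed that weight space SVGD produces little diversity in predictions, and attributed this to distant weights representing similar functions. The closest theorem we know concerns a different method. Coker et al. (2022) proved that mean field variational inference ignores the data in wide networks with odd activations.

In this work, we analyse discrete time h-SVGD with radial kernels and the median bandwidth on ReLU networks with $L$ weight layers. The prior is standard Gaussian, the data and $N\ge3$ are fixed, $1\le c=O(d)$, and the width $m$ tends to infinity. Our contributions are as follows.

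* For $c\ll m^{1-1/L}$, every particle predicts nearly zero at all iterations after a short transient.
* For $c\gg dm^{-1/L}$, the last iterate converges geometrically from a random start, and every limiting particle maximises the likelihood. If also $c\le d^\alpha$ with $\alpha<1$, the predictive variance vanishes at each test input.
* For every admissible kernel pair, we give a factor $c_*$ that recovers the posterior DAMV. The resulting weights are close to independent posterior draws in mean square per coordinate, yet the predictive variance at the data is zero.
* For one hidden layer, the transition occurs at $c\asymp\sqrt d$. No factor in our range makes the long time prediction of a particle an asymptotic posterior draw.

The proofs use ideas from lazy training (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019; Chizat et al., 2019). That theory does not apply directly, because the prior and the repulsion move the weights by amounts comparable to their norm. We show that this motion is nearly a rescaling of a stable simplex, and that its feedback on the residuals is weak.

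Section 2 describes the model and the algorithm. Section 3 states the results, which are proved in Appendix A. Section 4 relates them to published experiments.

## 2 BACKGROUND

### 2.1 NOTATION

Euclidean and Frobenius norms are written $|\cdot|$. A configuration is a matrix $X\in\mathbb R^{N\times d}$ with rows $\theta_1,\dots,\theta_N$ and mean $\bar\theta$. A bar always denotes an average of rows. Put $\Pi=\mathbf 1\mathbf 1^\top/N$, $J=I-\Pi$ and
$$v(X)=\frac1N\sum_i|\theta_i-\bar\theta|^2 .$$
The DAMV is $v(X)/d$.

Limits, and the symbols $o_P$ and $O_P$, refer to $m\to\infty$. An event holds with high probability (whp) if its probability tends to one. Positive constants $C$ and $\rho$ may change from line to line. They do not depend on $m$, $c$, the iteration or the step size.

### 2.2 BAYESIAN NEURAL NETWORKS

Let $\theta=(W_1,\dots,W_L)$, where $W_1$ is $m\times p$, $W_L$ is $1\times m$, and the other matrices are $m\times m$. Thus $d=mp+(L-2)m^2+m$. With $\psi(z)=\sqrt2\max(z,0)$, define
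$$z_1=W_1x,\qquad z_{l+1}=m^{-1/2}W_{l+1}\psi(z_l),\qquad f(x;\theta)=z_L .$$
Gradients are taken in $\theta$ by backpropagation, with $\psi'(0)=0$.

Given data $(x_a,y_a)_{a\le n}$, let $F(\theta)=(f(x_a;\theta))_{a\le n}$ and let $D(\theta)$ be its $n\times d$ Jacobian. For a noise level $s>0$, the posterior is $\pi\propto e^{-V}$, where
$$V(\theta)=\frac{|\theta|^2}{2}+\frac{|F(\theta)-y|^2}{2s^2}.$$
Under the prior, $F(\theta)$ converges in law to $\mathcal N(0,Q)$, and $Q\succ0$ under (A1) below (see Lemma A.1). The likelihood is a bounded continuous function of $F$. Hence, under $\pi$,
$$F(\theta)\Rightarrow\mathcal N\big(Q(Q+s^2I)^{-1}y,\ s^2Q(Q+s^2I)^{-1}\big). \tag{1}$$
This is the known Gaussian process limit (Hron et al., 2020). In particular, the exact posterior remains uncertain at every training input.

### 2.3 HYBRID KERNEL STEIN VARIATIONAL GRADIENT DESCENT

The driving and repulsive kernels are
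$$k_1(\theta,\theta')=\varphi_1(|\theta-\theta'|^2/M),\qquad k_2(\theta,\theta')=c\,\varphi_2(|\theta-\theta'|^2/M).$$
The RBF kernel with the bandwidth of Liu & Wang (2016) has $\varphi_1(u)=\varphi_2(u)=N^{-u}$. Vanilla SVGD has $\varphi_1=\varphi_2$ and $c=1$.

> **Algorithm 1: h-SVGD with the median bandwidth**
>
> **Input:** profiles $\varphi_1,\varphi_2$, a factor $c$, a step size $\epsilon$ and initial particles.
>
> **For** $t=0,1,\dots$, set $M$ to the median of the squared pairwise distances. Then update all particles by
> $$\theta_i\leftarrow\theta_i+\frac\epsilon N\Big(-\sum_jk_1(\theta_j,\theta_i)\nabla V(\theta_j)+\sum_{j\ne i}\nabla_{\theta_j}k_2(\theta_j,\theta_i)\Big),$$
> holding $M$ fixed when differentiating.

Our proofs use only that $M$ lies between the smallest and largest squared pairwise distances.

Put $\eta=\epsilon/N$ and $r_i=F(\theta_i)-y$, and write $r=(r_i)_{i\le N}$. Let $G$ have rows $G_i=s^{-2}D(\theta_i)^\top r_i$. Let $K$ be the Gram matrix of $k_1$, and let $\Lambda$ be the graph Laplacian with edge weights $-\varphi_2'(|\theta_i-\theta_j|^2/M)$. One iteration is
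$$X^+=X+\eta(AX-KG),\qquad A=-K+\frac{2c}{M}\Lambda . \tag{2}$$

## 3 THEORETICAL RESULTS

### 3.1 DEFINITIONS AND ASSUMPTIONS

The first two assumptions concern the model and the initialisation.

**(A1)** The depth $L\ge2$, the noise level and the data are fixed. The inputs are non-zero, and no two are parallel.

**(A2)** The number $N\ge3$ is fixed. The initial particles are independent $\mathcal N(0,s_0^2I_d)$ vectors, with $s_0>0$ fixed.

Distinct inputs satisfy (A1) once a constant coordinate is appended. The other two assumptions concern the algorithm.

**(B1)** Each profile $\varphi_j$ is fixed, continuous and non-constant, and $\varphi_j(|\theta-\theta'|^2)$ is positive definite in every dimension.

**(B2)** The factor $c=c_m$ is deterministic, with $1\le c\le c_{\max}d$. The step size $\epsilon\in(0,\epsilon_0]$ is fixed.

Here $\epsilon_0>0$ is a sufficiently small constant, determined by $c_{\max}$ and the fixed quantities above. By Schoenberg (1938), (B1) says that $\varphi_j$ is the Laplace transform of a finite measure on $[0,\infty)$ that is not concentrated at $0$. So $\varphi_j$ is smooth on $(0,\infty)$, with $\varphi_j>0$, $\varphi_j'<0$ and $\varphi_j''>0$. Also, $K$ is invertible when the particles are distinct. RBF, inverse multiquadric and Matérn kernels are covered, and the two bandwidths may be different multiples of the median.

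Define
$$\kappa=\varphi_1(0)-\varphi_1(1),\qquad \kappa_+=\kappa+N\varphi_1(1),\qquad R^2=\frac{c\,(N-1)|\varphi_2'(1)|}{\kappa},\qquad \sigma^2=\frac{R^2}{d}. \tag{3}$$
For $\varphi_1=\varphi_2=N^{-u}$, this gives $R^2=c\log N$.

Let $t_0=\lceil\eta^{-1}\log^2m\rceil$ and $\Xi=\sqrt{N/(N-1)}\,JX_0/s_0$. Each row $\xi_i$ of $\Xi$ is a standard Gaussian vector. Corresponding coordinates of different rows have correlation $-1/(N-1)$.

### 3.2 CANCELLATION OF THE PRIOR

Suppose the particles form a regular simplex. Then $M=2Nv/(N-1)$, and the matrices in (2) are
$$K_0=\kappa J+\kappa_+\Pi,\qquad A_0(v)=\kappa\Big(\frac{R^2}{v}-1\Big)J-\kappa_+\Pi . \tag{4}$$
The first term of $A_0$ drives $v$ towards $R^2$ and vanishes there. The prior then acts only on the mean of the particles, while their deviations from the mean feel only the likelihood. The cancellation needs no tuning, since the simplex adjusts its own radius.

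An algebraic form of this effect holds at every width and for large ensembles.

**Proposition 3.1.** *Assume (B1), and let $L\ge3$, $N\ge2$, $m>2n$ and $c>0$. Let $X$ be a fixed point of (2) with distinct particles. Suppose that*

*(i) no combination $\sum_ku_k\theta_k$ with $u\ne0$ and $\sum_ku_k=0$ has a $W_2$ block of rank at most $2n$;*

*(ii) for each $i$ there is a $j$ such that the $2n$ rows of $D(\theta_i)$ and $D(\theta_j)$ are linearly independent.*

*Then $F(\theta_i)=y$ for all $i$. Condition (i) holds for almost every configuration when $N\le(m-2n)^2+1$.*

Fixed points need not be generic, so this does not say what the algorithm finds. The remaining results concern the actual iterates, and all of them assume (A1), (A2), (B1) and (B2).

### 3.3 WEAK REPULSION

**Theorem 3.2.** *Suppose that $c=o(m)$. Then $\sup_{t\ge t_0}|v(X_t)/R^2-1|\to0$ in probability. Moreover, whp,*
$$|f(x;\theta_{i,t})|\le C|x|\Big(\frac{c}{m^{1-1/L}}\Big)^{L/2}\qquad\text{for all }x,\text{ all }i\text{ and all }t\ge t_0 .$$

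Thus for $c=o(m^{1-1/L})$ the predictive mean and variance both vanish, whatever the labels and however long the algorithm runs. This covers vanilla SVGD at every depth.

### 3.4 STRONG REPULSION

The following is the main result.

**Theorem 3.3.** *Suppose that $c/(dm^{-1/L})\to\infty$. Then whp the iterates converge to a configuration $X_\infty$, and:*

*(i) the limiting particles form a regular simplex with mean $0$ and $v(X_\infty)=R^2$;*

*(ii) $f(x_a;\theta_{i,\infty})=y_a$ for every particle $i$ and every observation $a$;*

*(iii) for all $t\ge t_0$,*
$$\frac{|X_t-X_\infty|}{R}+\frac{|r_t|}{\sqrt m}\le\exp\big(-\rho\eta\sigma^{2L-2}(t-t_0)\big).$$

*In addition, $\sup_{t\ge t_0}|X_t-\sigma\Xi|/R\to0$ in probability.*

Statements (i) and (ii) are exact at finite width. They hold for every noise level $s$, so each particle fits the observation noise completely. For the factors $c=d^\alpha$ with $\alpha<1$ in this regime, the loss of predictive variance extends beyond the data.

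**Theorem 3.4.** *In the setting of Theorem 3.3, suppose also that $c\le d^\alpha$ for a fixed $\alpha<1$. Define the deterministic kernel*
$$\Theta_m(x,x')=\mathbb E\big\langle\nabla f(x;\xi_1),\ \nabla f(x';\xi_1)-\nabla f(x';\xi_2)\big\rangle,$$
*and write $\mathbf x=(x_1,\dots,x_n)$. Then $\Theta_m(\mathbf x,\mathbf x)$ is invertible for large $m$. For every fixed input $x$ and every $i$,*
$$f(x;\theta_{i,\infty})=\Theta_m(x,\mathbf x)\,\Theta_m(\mathbf x,\mathbf x)^{-1}y+o_P(1).$$

The leading term does not depend on $i$. All particles therefore make the same prediction in the limit, given by kernel interpolation.

### 3.5 CHOOSING THE REPULSIVE FACTOR

Solving $R^2=d$ in (3) gives
$$c_*=\frac{d\,(\varphi_1(0)-\varphi_1(1))}{(N-1)\,|\varphi_2'(1)|}. \tag{5}$$

**Corollary 3.5.** *Let $c=c_*$. Then whp the DAMV of $X_\infty$ equals $1$, and the DAMV of $\pi$ tends to $1$. There is a coupling with independent draws $\vartheta_1,\dots,\vartheta_N$ from $\pi$ under which*
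$$\frac1{Nd}\sum_i|\theta_{i,\infty}-\vartheta_i|^2\to2-2\sqrt{1-1/N}\le\frac2N$$
*in probability. Nevertheless, whp the ensemble variance of $f(x_a;\cdot)$ is zero for every $a$, whereas the limit (1) is non-degenerate.*

With one hidden layer we have $d\asymp m$, and both thresholds have order $\sqrt d$.

**Corollary 3.6.** *Let $L=2$, and let $c_m$ be any sequence allowed by (B2). Then $\sup_{t\ge t_0}|v(X_t)/R^2-1|\to0$ in probability. For any deterministic $t_m\ge m$ and any $i$ and $a$, the law of $f(x_a;\theta_{i,t_m})$ does not converge to the corresponding marginal of (1), even along a subsequence.*

Table 1: Long time behaviour for one hidden layer as $m\to\infty$.

| Regime | DAMV | At a training input | At a test input |
|---|---|---|---|
| $c\ll\sqrt d$ | $\to0$ | all particles predict $0$ | all particles predict $0$ |
| $\sqrt d\ll c\le d^\alpha$, $\alpha<1$ | $\to0$ | all particles predict $y_a$ | all particles agree |
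| $c=c_*$ | $1$ | all particles predict $y_a$ | not identified here |

## 4 IMPLICATIONS FOR EXPERIMENTS

We report no new experiments. On a standard Gaussian target with $N=50$, MacDonald et al. (2025) tuned the factor by hand to $(100d^{0.5}+d^{1.8})/(100+d)$. At $d=20,50,100$ this equals $5.6$, $12.3$ and $24.9$, while $d/\log N$ equals $5.1$, $12.8$ and $25.6$. The agreement is only suggestive. These dimensions are small, and the kernel as displayed in that paper has profile $N^{-u/2}$, for which (5) gives a different constant.

Their network experiments use narrow networks, hyperpriors and minibatches, so they fall outside our assumptions. Corollary 3.5 does show that a correct DAMV is not sufficient evidence of correct uncertainty. Predictive variance has to be measured directly.

## 5 CONCLUSION

On wide ReLU networks with a Gaussian prior and a fixed number of particles, weakly repulsive h-SVGD ignores the data. Strongly repulsive h-SVGD cancels the prior and converges to maximum likelihood solutions. Scaling a radial repulsive kernel can restore the average variance of the weights, but the factor that does so leaves no predictive variance at the data.

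Several cases remain open. For $L=2$ and $c\asymp\sqrt d$, we bound the predictions without identifying them. For $L\ge3$, a gap separates the two thresholds. Our dynamical results also do not cover growing $N$ or $n$, or the function space repulsion of D'Angelo et al. (2021).

## A PROOFS

**Proof of Proposition 3.1.** At a fixed point, $G=BX$ with $B=(2c/M)K^{-1}\Lambda-I$. Since $B\mathbf 1=-\mathbf 1$, we have $G_i-G_j=\sum_ku_k\theta_k$ with $\sum_ku_k=0$. The $W_2$ block of $G_i-G_j$ is a sum of $2n$ matrices of rank at most one. By (i), $u=0$. Thus $D(\theta_i)^\top r_i=D(\theta_j)^\top r_j$, and (ii) gives $r_i=0$.

Matrices of rank at most $2n$ have codimension $(m-2n)^2$, and $u$ ranges over a projective space of dimension $N-2$. So the configurations violating (i) form a semialgebraic set of codimension at least $(m-2n)^2-N+2\ge1$. ∎

For the remaining proofs, define
$$\|\theta\|=m^{-1/2}\max_l\|W_l\|_{\rm op},\qquad\|X\|=\max_i\|\theta_i\|.$$
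Counting the rank of each block gives
$$|\theta|/\sqrt d\le\|\theta\|\le|\theta|/\sqrt m .$$
A standard Gaussian $a\times b$ matrix has operator norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001). Hence a standard Gaussian $\theta$ has $\|\theta\|\le3$ whp, and every moment of $\|\theta\|$ is bounded.

We also use that $f$ and $\nabla f$ are positively homogeneous in $\theta$, of degrees $L$ and $L-1$, and that $\rho d^{-1/2}\le\sigma\le C$ by (B2).

The first lemma adapts standard wide network estimates to the correlated vectors $\xi_i$.

**Lemma A.1.** *Fix non-zero inputs $x$ and $x'$.*

*(a) For all $\theta$ and $\theta'$,*
$$|f(x;\theta)|\le2^{(L-1)/2}|x|\sqrt m\,\|\theta\|^L,\qquad|\nabla f(x;\theta)|\le C\|\theta\|^{L-1},$$
$$|\langle\nabla f(x;\theta),\theta'\rangle|\le C\sqrt m\,\|\theta\|^{L-1}\|\theta'\| .$$
*Also, $f(x;\theta')-f(x;\theta)$ is the inner product of $\theta'-\theta$ with the average of $\nabla f(x;\cdot)$ over the segment $[\theta,\theta']$.*

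*(b) We have $\mathbb Ef(x;\xi_i)^2=|x|^2$, and $F(\xi_i)\Rightarrow\mathcal N(0,Q)$ with $Q\succ0$. There is a constant $\lambda>0$ such that, whp,*
$$\big|J\,(D(\xi_i)^\top w_i)_{i\le N}\big|\ge\lambda|w|\qquad\text{for all }w\in(\mathbb R^n)^N .$$

*(c) If $\delta_m\to0$, then $\sup_{\|\theta'-\xi_i\|\le\delta_m}|\nabla f(x;\theta')-\nabla f(x;\xi_i)|=o_P(1)$.*

*(d) We have $|D(\xi_i)\xi_j|=o_P(\sqrt d)$ for all $i$ and $j$.*

*(e) The variable $H_{ij}(x,x')=\langle\nabla f(x;\xi_i),\nabla f(x';\xi_j)\rangle$ equals its expectation plus $o_P(1)$.*

*Proof.* (a) Let $S_l=\operatorname{diag}\psi'(z_l)$, $g_{L-1}=W_L^\top$ and $g_l=m^{-1/2}W_{l+1}^\top S_{l+1}g_{l+1}$. The first, middle and last blocks of $\nabla f$ are
$$m^{-1/2}S_1g_1x^\top,\qquad m^{-1}S_lg_l\,\psi(z_{l-1})^\top,\qquad m^{-1/2}\psi(z_{L-1})^\top . \tag{6}$$
Induction gives $|z_l|\le2^{(l-1)/2}|x|\sqrt m\|\theta\|^l$ and $|g_l|\le C\sqrt m\|\theta\|^{L-l}$. This proves the first two bounds. The third follows because each block in (6) has rank at most one.

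Along a segment, each preactivation is continuous and piecewise polynomial. At all but finitely many points it is either non-zero or locally identically zero. The chain rule holds in both cases, which proves the last claim.

(b) The second moment follows from $\mathbb E\psi(z)^2=\mathbb Ez^2$ for centred Gaussian $z$.

Given the earlier layers, the vectors $(z_{l,k}(x_a;\xi_i))_{i,a}$, for $k\le m$, are independent and identically distributed centred Gaussians. By induction and the law of large numbers, their covariance converges in probability to a deterministic matrix $\Sigma^l$. The Gram matrix of the $Nn$ vectors $m^{-1/2}\psi(z_l(x_a;\xi_i))$ likewise converges to $Q^l=\mathbb E\,\psi(z)\psi(z)^\top$, where $z\sim\mathcal N(0,\Sigma^l)$. Here
$$\Sigma^1_{ia,jb}=\gamma_{ij}\langle x_a,x_b\rangle,\qquad\Sigma^{l+1}_{ia,jb}=\gamma_{ij}Q^l_{ia,jb},$$
with $\gamma_{ii}=1$ and $\gamma_{ij}=-1/(N-1)$ for $i\ne j$.

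If the coordinates of $z$ are non-zero and pairwise non-proportional, then $Q^l\succ0$. To see this, write them as linear forms in a standard Gaussian vector. The ReLU of each form has a kink on its own hyperplane, at a generic point of which all the others are smooth. So these functions are linearly independent.

The hypothesis holds at every layer. For $i\ne j$, correlations have modulus at most $1/(N-1)<1$. For $i=j$, use (A1) when $l=1$ and $Q^{l-1}\succ0$ afterwards. Thus $Q^{L-1}\succ0$. Conditioning on the hidden layers gives the limit of $F(\xi_i)$, with $Q$ a diagonal block of $Q^{L-1}$.

Finally, $|JY|^2=N^{-1}\sum_{i<j}|Y_i-Y_j|^2$ for any configuration $Y$. Take $Y_i=D(\xi_i)^\top w_i$ and keep only the last block of (6). Whp, each $|Y_i-Y_j|^2$ is at least $\frac12\lambda_{\min}(Q^{L-1})(|w_i|^2+|w_j|^2)$.

(c) Primes denote quantities at $\theta'$, and all bounds are uniform over the ball. Whp, $|z_l'-z_l|\le C\delta_m\sqrt m$. The number of entries in which $S_l'$ and $S_l$ differ is therefore at most
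$$\#\{k:|z_{l,k}|\le\sqrt{\delta_m}\}+C\delta_mm=o_P(m),$$
because the $z_{l,k}$ are conditionally Gaussian with variance tending to $|x|^2$.

Given $W_1,\dots,W_{L-1}$, the coordinates of $g_l$ are centred Gaussians, whose variances are bounded whp. Hence $\sum_kg_{l,k}^4=O_P(m)$, and Cauchy–Schwarz gives $|(S_l'-S_l)g_l|=o_P(\sqrt m)$. Downward induction on $l$ now gives $|S_l'g_l'-S_lg_l|=o_P(\sqrt m)$. Substitute these bounds in (6).

(d) For $L\ge3$, this follows from (a) and $m=o(d)$. For $L=2$, each entry is $m^{-1/2}$ times a sum of $m$ independent and identically distributed terms of finite variance. The terms are centred, since they are linear in the output weights. So each entry is $O_P(1)$.

(e) Regard $H=H_{ij}(x,x')$ as a function of the standard Gaussian matrix $X_0/s_0$, and fix $u>0$. Consider the points at which $H$ is at most its median and varies by at most $u$ within Euclidean distance $m^{1/4}$. By (a) and (c), this set has probability at least $1/4$ for large $m$.

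By Gaussian isoperimetry (Borell, 1975), its $m^{1/4}$-neighbourhood has probability at least $\Phi(\Phi^{-1}(1/4)+m^{1/4})\to1$, where $\Phi$ is the normal distribution function. So whp $H$ exceeds its median by at most $u$. The lower tail is treated in the same way. Since $\mathbb EH^2$ is bounded, the median may be replaced by the mean. ∎

We next show that the simplex shape is stable. For $Z=JX$ with $v>0$, define $E$, $\ell$ and $\zeta$ by
$$ZZ^\top=\frac{Nv}{N-1}(J+E),\qquad\ell=\log\frac v{R^2},\qquad\zeta=\frac{|ZG^\top|+|G|^2}{v}.$$
Then $E\mathbf 1=0$ and $\operatorname{tr}E=0$. The particles form a regular simplex exactly when $E=0$. Put
$$\Psi(\ell)=\ell+2\log\big(1+\eta\kappa(e^{-\ell}-1)\big).$$

**Lemma A.2.** *Fix $C_0\ge2$. There are constants $e_*,\eta_*>0$ with the following property. Suppose that $\eta\le\eta_*$, $R^2\le C_0v$ and $|\bar\theta|^2\le C_0v$, and that $|E|$, $|Z\bar\theta|/v$ and $\zeta$ are at most $e_*$. Then*
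$$|K-K_0|+|A-A_0(v)|\le C|E|, \tag{7}$$
$$|E^+|\le(1-\rho\eta)|E|+C\eta\zeta, \tag{8}$$
$$|\ell^+-\Psi(\ell)|\le C\eta(|E|+\zeta). \tag{9}$$
*Moreover, $\Psi(0)=0$, and $0\le\Psi'(\ell)\le1-\eta\kappa e^{-\ell}$ whenever $e^{-\ell}\le C_0$.*

*Proof.* Let $M_0=2Nv/(N-1)$ and $\Delta_{ij}=(E_{ii}+E_{jj})/2-E_{ij}$. For $i\ne j$ we have $|\theta_i-\theta_j|^2=M_0(1+\Delta_{ij})$. Thus $M=M_0(1+\delta)$ with $|\delta|\le2|E|$, and
$$|\theta_i-\theta_j|^2/M=1+\Delta_{ij}-\delta+O(|E|^2).$$
Since $2c/M_0\le CR^2/v\le C$, Taylor expansion gives (7).

Let $E_{\rm d}$ be the diagonal part of $E$. We have $J\Delta J=-E$ and $\operatorname{diag}(\Delta\mathbf 1)=\frac N2E_{\rm d}$. To first order, $\delta$ changes all edges equally, so it contributes only a multiple of $J$ to $JAJ$. Therefore
$$JAJ=\big(\kappa(e^{-\ell}-1)+a\big)J-\mathcal LE+O(|E|^2),$$
where the scalar $a$ satisfies $|a|\le C|E|$, and
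$$\mathcal LE=|\varphi_1'(1)|\,E+\frac{2c}{M_0}\varphi_2''(1)\Big(E+\frac N2JE_{\rm d}J\Big).$$
Note that $\operatorname{tr}\mathcal LE=0$ and $|\mathcal LE|\le C|E|$. Since $\langle E,JE_{\rm d}J\rangle=|E_{\rm d}|^2$, we also have
$$\langle E,\mathcal LE\rangle\ge|\varphi_1'(1)|\,|E|^2 . \tag{10}$$

Now $Z^+=(J+\eta JAJ)Z+\eta Y$, where $Y=JA\mathbf 1\bar\theta^\top-JKG$. By (7), $|JA\mathbf 1|\le C|E|$. Hence $(|ZY^\top|+|Y|^2)/v\le C(e_*|E|+\zeta)$.

Put $b=1+\eta\kappa(e^{-\ell}-1)+\eta a$, which lies in $[1/2,2]$ for small $\eta$. Multiplying out gives
$$\frac2{M_0}Z^+Z^{+\top}=b^2\Big(J+E-\frac{2\eta}b\mathcal LE+O\big(\eta(e_*|E|+\zeta)\big)\Big).$$
Taking traces proves (9). Normalising by the trace gives
$$E^+=E-\frac{2\eta}b\mathcal LE+O\big(\eta(e_*|E|+\zeta)\big).$$
Together with (10), this proves (8) for small $\eta_*$ and $e_*$. The claims about $\Psi$ follow by differentiation. ∎

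The law of large numbers, with its variance bound, gives
$$\Xi\Xi^\top/d=\tfrac N{N-1}J+O_P(d^{-1/2}),\qquad|\Xi\bar\theta_0|=O_P(\sqrt d),\qquad|\bar\theta_0|^2/d\to s_0^2/N. \tag{11}$$
Consequently, when $\|X-\sigma\Xi\|/\sigma$ is small,
$$|E|+|\ell|+\|\bar\theta\|/\sigma\le C\|X-\sigma\Xi\|/\sigma+O_P(d^{-1/2}). \tag{12}$$

The next lemma follows the transient, during which the weights may shrink by a polynomial factor. Set $\tau=\log^2m$ if $\sigma\le(\log m)^{-4}$, and $\tau=(\log m)^{1/4}$ otherwise. Let $T=\lceil\tau/\eta\rceil\le t_0$.

**Lemma A.3.** *We have $\|X_T-\sigma\Xi\|/\sigma=o_P(1)$. If $\sigma\le(\log m)^{-4}$, this quantity is $O_P(m^{-1/2}\log^6m)$.*

*Proof.* Define $\sigma_0=s_0\sqrt{1-1/N}$ and $\sigma_{t+1}=(1-\eta\kappa)\sigma_t+\eta\kappa\sigma^2/\sigma_t$. Then
$$\sigma_{t+1}-\sigma=(\sigma_t-\sigma)\big(1-\eta\kappa(1+\sigma/\sigma_t)\big).$$
For small $\eta$, the sequence moves monotonically to $\sigma$, and $|\sigma_t-\sigma|\le Ce^{-\kappa\eta t}$. The numbers $\hat\ell_t=2\log(\sigma_t/\sigma)$ satisfy $\hat\ell_{t+1}=\Psi(\hat\ell_t)$.

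The reference trajectory
$$\hat X_t=\sigma_t\Xi+(1-\eta\kappa_+)^t\,\Pi X_0$$
starts at $X_0$ and satisfies $\hat X_{t+1}=(I+\eta A_0(d\sigma_t^2))\hat X_t$. Its propagator from time $u$ to time $t$ is $(\sigma_t/\sigma_u)J+(1-\eta\kappa_+)^{t-u}\Pi$. Since $\kappa_+\ge\kappa$, we have $0\le(1-\eta\kappa_+)^{t-u}\le\sigma_t/\sigma_u$.

In particular, whp $\|\hat X_t\|\le C\sigma_t$ for all $t$. Each row of $\hat X_t$ is an isotropic centred Gaussian with bounded coordinate variance. So the residuals $\hat r_t$ of $\hat X_t$ satisfy $\mathbb E|\hat r_t|\le C$.

Put
$$\delta_t=\frac{\|X_t-\hat X_t\|}{\sigma_t},\qquad e_t=|\ell_t-\hat\ell_t|,\qquad B_t=1+\sqrt m\,(|E_0|+e_0)+\eta\sum_{u<t}|r_u| .$$
By (11), $B_0=O_P(1)$. Let $t\le T$, and suppose that
$$\max\big(\delta_u,\ |E_u|,\ e_u,\ |r_u|/\sqrt m\big)\le m^{-1/4}\qquad\text{for all }u<t. \tag{13}$$
Lemma A.1(a) gives $|G_u|\le C\sigma_u^{L-1}|r_u|$. Hence $\zeta_u+\|G_u\|/\sigma_u\le C|r_u|/\sqrt m$.

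By (11) and (13), Lemma A.2 applies at these times, with $C_0=2\max(1,\sup_m\sigma^2/\sigma_0^2)$. Summing (8) and (9), and using $0\le\Psi'\le1$, gives
$$|E_t|\le CB_t/\sqrt m,\qquad e_t\le C(1+\eta t)B_t/\sqrt m .$$
Also $|A_u-A_0(d\sigma_u^2)|\le C(|E_u|+e_u)$. Variation of constants in (2) therefore yields
$$\delta_t\le C\eta\sum_{u<t}\Big(|E_u|+e_u+\frac{\|G_u\|}{\sigma_u}\Big)\le C(1+\eta t)^2B_t/\sqrt m .$$
The same bounds hold at earlier times. For $u\le t$ with $\delta_u\le1$, Lemma A.1(a) then gives
$$|r_u|\le|\hat r_u|+C\sqrt m\,\sigma_u^L\delta_u\le|\hat r_u|+C\sigma_u^L(1+\eta u)^2B_u .$$
Since $\eta\sum_{u\le T}\sigma_u^L(1+\eta u)^2\le C+C\sigma^L\tau^3$, the discrete Gronwall inequality gives
$$B_t\le B^*:=\Big(B_0+\eta\sum_{u\le T}|\hat r_u|\Big)\exp(C+C\sigma^L\tau^3).$$

The variable $B^*$ depends only on $X_0$. It is $O_P(\tau)$ for the first choice of $\tau$, and $O_P(m^{1/8})$ for the second. Thus, on a single event of high probability, the bounds above extend (13) to $u=t$. By induction they hold up to time $T$.

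Finally, $\|\hat X_T-\sigma\Xi\|/\sigma$ and $|\sigma_T/\sigma-1|$ are at most $Ce^{-\kappa\tau}/\sigma$. This is $o(1)$ for both choices of $\tau$, and $o(1/m)$ for the first. ∎

**Proof of Theorem 3.2.** Let $q=C_2|E|+C_1|\ell|+|\bar\theta|/R$, with constants $C_1,C_2\ge1$ chosen below. Lemma A.3 and (12) give $q_T=o_P(1)$.

Put $b=R/\sqrt m$, which tends to zero. While $q$ is below a small constant, $|\theta_i|\le CR$ and so $\|\theta_i\|\le Cb$. Lemma A.1(a) gives
$$\frac{|G|}R\le\frac{Cb^{L-1}(1+\sqrt m\,b^L)}{b\sqrt m}=:\omega\to0 .$$
Hence $\zeta\le C\omega$, and Lemma A.2 applies. In addition to (8), we obtain
$$|\ell^+|\le(1-\eta\kappa/2)|\ell|+C\eta(|E|+\zeta), \tag{14}$$
$$|\bar\theta^+|/R\le(1-\eta\kappa_+)|\bar\theta|/R+C\eta(|E|+\omega).$$
This system is triangular. Taking $C_2$ large relative to $C_1$ gives $q^+\le(1-\rho\eta)q+C\eta\omega$.

By induction, whp $q_t\le q_T+C\omega$ for all $t\ge T$. This proves the claim about $v$. The bound on $f$ follows from $\|\theta_i\|\le CR/\sqrt m$ and Lemma A.1(a). ∎

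**Proof of Theorem 3.3.** The hypothesis is equivalent to $\sigma^L\sqrt m\to\infty$. Put $\beta=\sigma^{2L-2}$.

*Step 1: estimates on a ball.* By Lemma A.1(a,b), whenever $\|X-\sigma\Xi\|\le\sigma$,
$$|r|\le O_P(1)+C\sigma^{L-1}\sqrt m\,\|X-\sigma\Xi\| . \tag{15}$$
By Lemma A.3 and (12), we can therefore choose a deterministic $\delta_m\to0$ such that
$$\frac{\|X_T-\sigma\Xi\|}\sigma+|E_T|+|\ell_T|+\frac{|r_T|}{\sigma^L\sqrt m}=o_P(\delta_m). \tag{16}$$
Let $\mathcal B=\{X:\|X-\sigma\Xi\|\le\delta_m\sigma\}$. Lemma A.1 and (15) provide a random $\omega=o_P(1)$ such that, whp and throughout $\mathcal B$,
$$|D(\theta_i)-\sigma^{L-1}D(\xi_i)|\le\omega\sigma^{L-1},\qquad|r|\le\omega\sigma^L\sqrt m, \tag{17}$$
$$\rho\sigma^{L-1}|r|\le|JG|\le|G|\le C\sigma^{L-1}|r|, \tag{18}$$
$$|D(\theta_i)(\theta_j-\bar\theta)|\le\omega\sigma^L\sqrt d . \tag{19}$$
For (19), combine parts (c) and (d) of the lemma with $|\theta_j-\bar\theta-\sigma\xi_j|\le2\delta_m\sigma\sqrt d$.

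On $\mathcal B$ we have $v\asymp\sigma^2d$. Since $m\le d$, these bounds give
$$\zeta\le C\omega\beta\,\frac{|r|}{\sigma^L\sqrt m},\qquad\|G\|\le C\sigma . \tag{20}$$
By (12) and (20), Lemma A.2 applies throughout $\mathcal B$. The update there is
$$X^+=X-\eta K_0(G+\Pi X)+\eta P,$$
where $P=(A+\kappa_+\Pi)X-(K-K_0)G$ satisfies $\|P\|\le C\sigma(|E|+|\ell|)$.

*Step 2: splitting the mean.* We separate the part of the mean driven by the likelihood, because it must be measured in a different norm. Write $\bar\theta=\mu+\nu$, where $\mu_T=0$, $\nu_T=\bar\theta_T$ and
$$\mu^+=\mu-\eta\kappa_+(\mu+\bar G),\qquad\nu^+=(1-\eta\kappa_+)\nu+\eta\bar P .$$
Define
$$U=G+\mathbf 1\mu^\top,\qquad\chi=(r/s,\ \sqrt N\mu),\qquad h=\frac{|\chi|}{\sigma^L\sqrt m},\qquad q=C_2|E|+C_1|\ell|+\frac{\|\nu\|}\sigma .$$
Then
$$X^+=X-\eta K_0U+\eta P',\qquad P'=P-\kappa_+\mathbf 1\nu^\top,\qquad\|P'\|\le C\sigma q . \tag{21}$$
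The recursion for $\nu$, together with (8) and (14), is again triangular. Choose $C_1$ large, and then $C_2$ large. Using (20), we obtain for $X\in\mathcal B$
$$q^+\le(1-\rho\eta)q+C\eta\omega\beta h . \tag{22}$$

*Step 3: contraction of the residuals.* Since $JU=JG$, (18) gives $\sigma^{L-1}|r|+|G|\le C|U|$. Hence also $\sqrt N|\mu|\le|U|+|G|\le C|U|$. As $\sigma$ is bounded,
$$|U|^2\ge\rho\beta|\chi|^2 . \tag{23}$$

Suppose that $X$ and $X^+$ both lie in $\mathcal B$. Let $\tilde D_i$ be the average of $D$ over $[\theta_i,\theta_i^+]$, and define a linear map on configurations by
$$\mathcal DY=\big((\tilde D_iY_i/s)_{i\le N},\ \sqrt N\,\bar Y\big).$$
Its Euclidean operator norm is at most $C$. Lemma A.1(a) and (21) give
$$\chi^+=\chi-\eta\mathcal DK_0U+\eta\big((\tilde D_iP_i'/s)_{i\le N},\ 0\big).$$
The last term has norm at most $C\eta\sigma^L\sqrt m\,q$.

The rows of $\mathcal D^*\chi$ are $s^{-2}\tilde D_i^\top r_i+\mu$. By (17), $|\mathcal D^*\chi-U|\le C\omega\sigma^{L-1}|r|\le C\omega|U|$. Since $K_0\succeq\kappa I$,
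$$|\chi-\eta\mathcal DK_0U|^2\le|\chi|^2-\eta(2\kappa-C\omega-C\eta)|U|^2\le|\chi|^2-\eta\kappa|U|^2$$
whp, provided that $\epsilon_0$ is small. With (23), this yields
$$h^+\le(1-\rho\eta\beta)h+C\eta q . \tag{24}$$

Let $\mathcal V=h+C_3q$, with $C_3$ large enough to absorb the last term of (24). The feedback term in (22) carries the factor $\omega=o_P(1)$, so it is absorbed as well. Thus whp
$$\mathcal V^+\le\mathcal V-\rho\eta(\beta h+q). \tag{25}$$

*Step 4: the iterates stay in $\mathcal B$.* Suppose that $X_T,\dots,X_t\in\mathcal B$. Summing (25) over $T\le u<t$, and using $\mathcal V_t\le\mathcal V_T$ for the term $u=t$, gives
$$\eta\sum_{u=T}^t(\beta h_u+q_u)\le C\mathcal V_T . \tag{26}$$
By (18), $|G_u|/\sqrt m\le C\sigma\beta h_u$. The recursion for $\mu$ gives $\sum_{u=T}^t|\mu_u|\le\sum_{u=T}^t|G_u|$. So (21) and (26) imply
$$\sum_{u=T}^t\|X_{u+1}-X_u\|\le C\sigma\mathcal V_T .$$
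By (16), $\mathcal V_T=o_P(\delta_m)$, and therefore $X_{t+1}\in\mathcal B$. The event used does not depend on $t$. So whp the iterates remain in $\mathcal B$ forever, which proves the last assertion of the theorem.

The increments are summable, so $X_t$ converges. Since $\beta$ is bounded, (25) gives $\mathcal V_t\le e^{-\rho\eta\beta(t-T)}\mathcal V_T$. Hence $r$, $\mu$, $\nu$, $E$ and $\ell$ all tend to zero, which proves (i) and (ii).

The same summation started at time $t$ has one extra term, $C|\mu_t|/\sqrt m\le C\sigma h_t$. It gives $\|X_\infty-X_t\|\le C\sigma\mathcal V_t$. Also $|r_t|/\sqrt m\le C\mathcal V_t$. Since $\mathcal V_T=o_P(1)$ and $T\le t_0$, (iii) follows. ∎

**Proof of Theorem 3.4.** The case $x=0$ is trivial, so let $x\ne0$. We keep the notation of the previous proof.

Now $\sigma$ is at most a negative power of $m$, so the second bound of Lemma A.3 applies. With (12) and (15), it gives
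$$\sigma^{L-1}\sqrt m\,\|X_T-\sigma\Xi\|=o_P(1),\qquad\sigma^L\sqrt m\,q_T=o_P(1),\qquad\sigma^L\sqrt m\,\mathcal V_T=O_P(1).$$
From (26), and by summing (22), we get
$$\eta\beta\sum_{t\ge T}|r_t|=O_P(1),\qquad\sigma^L\sqrt m\;\eta\sum_{t\ge T}q_t=o_P(1).$$

Apply $J$ to (21) and sum over $t\ge T$. Since $X_\infty=JX_\infty$, we obtain $X_\infty-\sigma\Xi=Y+Y'$, where
$$Y=-\kappa\eta\sum_{t\ge T}JG_t,\qquad\sigma^{L-1}\sqrt m\,\|Y'\|=o_P(1).$$
Put $w_j=-\kappa\eta\beta s^{-2}\sum_{t\ge T}r_{j,t}$, which is $O_P(1)$. By (17), in Frobenius norm,
$$\sigma^{L-1}Y=J\,(D(\xi_j)^\top w_j)_{j\le N}+o_P(1).$$

Now use Lemma A.1(a,c) on the segment from $\sigma\xi_i$ to $\theta_{i,\infty}$. The initial value $f(x;\sigma\xi_i)$ is $O_P(\sigma^L)$, and $Y'$ contributes $o_P(1)$. With Lemma A.1(e), this gives
$$f(x;\theta_{i,\infty})=\sum_jJ_{ij}\,\mathbb EH_{ij}(x,\mathbf x)\,w_j+o_P(1). \tag{27}$$

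By Lemma A.1(b,e), the $Nn\times Nn$ matrix with blocks $J_{ij}\mathbb EH_{ij}(\mathbf x,\mathbf x)$ has smallest eigenvalue at least $\lambda^2/2$ for large $m$. Exchangeability of the $\xi_i$ gives $\sum_jJ_{ij}\mathbb EH_{ij}=(1-1/N)\Theta_m$. In particular, $\Theta_m(\mathbf x,\mathbf x)$ is invertible.

At the training inputs, the left side of (27) equals $y$ for every $i$. Solving this linear system gives
$$w_j=(1-1/N)^{-1}\Theta_m(\mathbf x,\mathbf x)^{-1}y+o_P(1)\qquad\text{for every }j.$$
Substituting in (27) completes the proof. ∎

**Proof of Corollary 3.5.** Here $\sigma=1$, so Theorem 3.3 applies. It gives the DAMV of $X_\infty$ and the zero variance at the training inputs.

Let $\pi_0$ be the prior. The likelihood $\exp(-|F-y|^2/(2s^2))$ is at most one. Hence, by Jensen's inequality,
$$\mathrm{KL}(\pi\,\|\,\pi_0)\le-\log\mathbb E_{\pi_0}e^{-|F-y|^2/(2s^2)}\le\frac{\mathbb E_{\pi_0}|F-y|^2}{2s^2}\le C .$$
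By Talagrand (1996), the squared Wasserstein 2-distance of a measure from the standard Gaussian is at most twice its relative entropy. So $\pi$ is within bounded distance of $\pi_0$, and its DAMV tends to $1$.

For the same reason, the rows $\Gamma_i$ of $\Gamma=X_0/s_0$ can be coupled with independent $\vartheta_i\sim\pi$ so that $\mathbb E|\Gamma_i-\vartheta_i|^2\le C$. Theorem 3.3 gives $|X_\infty-\Xi|=o_P(\sqrt d)$. Finally,
$$\frac{|\Xi-\Gamma|^2}{Nd}\to\frac{\big(\sqrt{N/(N-1)}-1\big)^2(N-1)+1}{N}=2-2\sqrt{1-1/N}$$
in probability. ∎

**Proof of Corollary 3.6.** Every subsequence has a further subsequence on which $c/\sqrt m$ is either bounded or tends to infinity. Theorem 3.2 applies in the first case and Theorem 3.3 in the second. Both give the claim about $v$.

In the first case, $|f(x_a;\theta_{i,t_m})|$ is bounded by a constant whp. In the second, $\sigma^2\ge m^{-1/2}$ eventually, so Theorem 3.3(iii) and $t_m\ge m$ give $f(x_a;\theta_{i,t_m})\to y_a$ in probability. Neither is compatible with a non-degenerate Gaussian limit. ∎
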